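\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,natbib,algorithm,algpseudocode}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\x}{\bm{x}}
\newcommand{\bv}{\bm{\beta}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\Ps}{\bm{\Psi}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ef}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
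\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Threshold on the Number of Weak Signals for Oracle Tests of Many Linear Constraints in High Dimensional Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial penalized tests of $r$ linear constraints in a sparse generalized linear model match the power of an oracle that knows the support, provided that every nonzero nuisance coefficient is large enough to be selected. We determine how many exceptions to this condition can be tolerated when $r\to\infty$. We assume a sub-Gaussian random design with a well-conditioned information matrix and $r(s+m)^2\log^3(np)=o(n)$, where $m$ of the $p$ coefficients are tested and at most $s$ others are nonzero. With $o(\sqrt r)$ exceptions, a Wald test computed by one lasso fit and forward selection has correct size and oracle power, uniformly. In particular, no signal strength condition is needed when $s=o(\sqrt r)$. For models with a bounded variance function, such as linear and logistic regression, the order $\sqrt r$ is sharp over this class of designs. At $s\sim c\sqrt r$ we find the exact power envelope against equal-magnitude alternatives in a Gaussian linear model with paired predictors. Finally, we give a test that keeps its size with any number of exceptions. At alternatives with strong nuisance signals its efficiency relative to the oracle is at least $\{r^{-1}\sum_j(1-\rho_j^4)^{-1}\}^{-1/2}$, where the $\rho_j$ are canonical correlations. This is optimal when the variance function is bounded and the canonical directions are sufficiently sparse. For equal correlations it is $\sqrt{1-\rho^4}$, against $1-\rho^2$ for the debiased chi-square test.
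\end{abstract}

\section{Introduction}

Consider testing $r$ linear constraints on $m$ prespecified coefficients of a generalized linear model (GLM) whose remaining coefficients are numerous but sparse. Debiased tests \citep{ZZ,vdG,JM} protect against every nuisance predictor, and their variance reflects this even when most of those predictors are irrelevant. Partial penalized tests \citep{Shi} adjust only for the predictors that they select. They attain the power of an oracle that knows the support, which can be much greater.

The guarantees of \cite{Shi} concern an unidentified local minimizer of a non-convex objective. \cite{Jac} established them for a computed one, by proving that two steps of a local linear approximation algorithm return the oracle estimators with probability tending to one. Both analyses require every nonzero nuisance coefficient to exceed a level $\lambda\gg\sqrt{\log p/n}$. Small violations of this condition cannot be detected from the data, and with a fixed number of constraints a single one can invalidate inference after selection \citep{LP}. This leaves a basic question about oracle tests: how much of the condition is needed, and how much power must be given up without it?

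The theory of partial penalized tests lets $r$ diverge, and we show that in this regime the question has a sharp answer. Call a nuisance coefficient \emph{weak} if it is nonzero but smaller than $\lambda$ in absolute value. Suppose that a test must keep its size whenever at most $s$ nuisance coefficients are nonzero and at most $k$ of them are weak. We work with sub-Gaussian random designs whose information matrix is unknown and well-conditioned, under regularity conditions on the response, and with $r\to\infty$ and $r(s+m)^2\log^3(np)=o(n)$. There are three regimes.

\begin{enumerate}[label=(\roman*)]
\item If $k=o(\sqrt r)$, nothing is lost. A computable Wald test has uniformly correct size and oracle power (Theorem \ref{thm:wald}). The condition on $k$ involves neither $p$ nor $\lambda$, and the weak coefficients need not be detectable.
\item If $k$ is not $o(\sqrt r)$ and the variance function is bounded, no valid test has oracle power throughout the class (Corollary \ref{cor:iff}, stated for homogeneous constraints). For $k=s\sim c\sqrt r$ we obtain the exact loss in closed form, in a Gaussian linear model with paired predictors and equal-magnitude alternatives (Theorem \ref{thm:critical}).
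\item If $k$ is unrestricted, the loss at alternatives with no weak nuisance coefficients is only of fourth order in the correlations between the tested and the inactive predictors, whereas debiasing incurs a second order loss (Theorem \ref{thm:cross}). The constant is optimal for bounded variance functions when these correlations are carried by sufficiently sparse directions (Theorem \ref{thm:envelope}).
\end{enumerate}

Rates and efficiency bounds for a single linear functional in sparse regression are studied by \cite{CG}, \cite{JvdG} and \cite{XH}, and \cite{Lim} develop debiased tests for diverging $r$. The results closest to (i) concern quadratic score tests of a large block of coefficients \citep{CLC,YGZ}. For linear models with bounded eigenvalues, \cite{YGZ} show that such a test needs neither orthogonalization nor a signal strength condition when $s^2\log p=o(\sqrt r)$. They allow $r>n$, which we do not. Within our range of dimensions we relax the sparsity requirement to $s=o(\sqrt r)$, attain the power of the known-support oracle, and prove that the requirement cannot be relaxed further.

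The test in (iii) conditions on a statistic that carries information about the alternative but whose null mean is unknown. This idea is due to \cite{Mor} in instrumental variables regression. It underlies the $\ell$-test and $L$-test \citep{SJ,PSJ}, which exploit sparsity with exact validity in Gaussian linear models with $p\le n$. The power gain of the $L$-test is supported there by geometric arguments and simulation. Our contribution in (iii) is an exact efficiency bound and its attainment in GLMs with $p\gg n$. Our algorithms also borrow from double selection \citep{BCH} and screening on a split sample \citep{WR}. Our lower bounds use the three-point priors of \cite{IS}, and an elbow at square-root sparsity is familiar from functional estimation \citep{CCT}.

Section \ref{sec:setup} defines the oracle benchmark and states our assumptions. Section \ref{sec:alg} constructs the tests. Section \ref{sec:threshold} establishes the threshold, and Section \ref{sec:beyond} gives the attainable power at and beyond it. Section \ref{sec:conclusion} discusses limitations. The proofs are in the appendices.

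\subsection*{Notation}
We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\A_j$ and $\A_\B$ for columns of $\A$, and $\A_{\B,\B}$ for a principal submatrix. For positive semidefinite matrices, $\A=(1+o(1))\mathbf B$ means $(1-o(1))\mathbf B\preceq\A\preceq(1+o(1))\mathbf B$. The symbol $\lesssim$ hides a constant that does not depend on $n$, and ``with high probability'' means with probability tending to one. The level $\alpha\in(0,1)$ is fixed, $z_\alpha$ and $\chi^2_\alpha(r)$ are upper-$\alpha$ quantiles, $\Phi$ is the standard normal distribution function, and $L=\log(np)$.

\section{Oracle Power and Weak Signals}\label{sec:setup}

We observe $n$ independent copies of $(\x,y)$, where $\x\in\mathbb R^p$ and $y$ has conditional density
\[
\exp\left\{\frac{y\,\x'\bv^*-b(\x'\bv^*)}{\phi}\right\}c(y,\phi).
\]
Put $\varepsilon=y-b'(\x'\bv^*)$ and $\J=\E[b''(\x'\bv^*)\x\x']$. The null hypothesis is
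\[
\mathrm H_0:\ \Cm\bv^*=\bm t,
\]
where $\Cm\in\mathbb R^{r\times p}$ has rank $r$ and vanishes outside the columns $\M=\{1,\dots,m\}$. Without loss of generality $\Cm\Cm'=\mathbf I_r$. Let $\bm h=\Cm\bv^*-\bm t$ and $\Ss=\{j\notin\M:\beta_j^*\ne0\}$.

For $\B\supseteq\M$ let $\Ps(\B)=\Cm_\B(\J_{\B,\B})^{-1}\Cm_\B'$, which increases with $\B$. The oracle model and the full model correspond to $\Ps_o=\Ps(\M\cup\Ss)$ and $\Ps_f=\Ps(\{1,\dots,p\})$. As in \cite{Shi} and \cite{Jac}, \emph{oracle power} means $\Pr\{\chi^2(r,\nu)>\chi^2_\alpha(r)\}$, with noncentrality
\[
\nu=n\bm h'\Ps_o^{-1}\bm h/\phi .
\]
When $r\to\infty$ this power equals $\Pi(\nu)+o(1)$ uniformly in $\nu$, where
\[
\Pi(\nu)=\Phi\big(\nu/\sqrt{2r}-z_\alpha\big).
\]
A test with power $\Pi(\Ef\nu)$ needs $1/\Ef$ times as many observations as the oracle, so we call $\Ef$ its efficiency.

Write the eigenvalues of $\Ps_f^{-1}\Ps_o$ as $1-\rho_1^2,\dots,1-\rho_r^2$, with $\rho_j\ge0$. When all of $\bv^*_\M$ is tested in a linear model with centered predictors, the $\rho_j$ are the canonical correlations between $\x_\M$ and the inactive predictors, after adjusting for $\x_\Ss$. If they all equal $\rho$, the debiased chi-square test with covariance $\Ps_f$ has efficiency $1-\rho^2$.

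We use the following conditions, in which $K\ge1$ is a fixed constant.
\begin{enumerate}[label=(A\arabic*)]
\item $\E\exp\{(\bm v'\x)^2/K\}\le2$ for every unit vector $\bm v$, and $\lambda_{\min}\{\J\}\ge1/K$.
\item $|b'''|\le Kb''$ on $\mathbb R$ and $1/K\le\phi\le K$. Almost surely, $b''(\x'\bv^*)\le K$ and $\E[\exp(|\varepsilon|/K)\mid\x]\le2$.
\item $r\to\infty$, $r(s+m)^2L^3=o(n)$, and $\sqrt{L/n}=o(\lambda)$.
\end{enumerate}
No sparsity of $\J^{-1}$ is assumed. The dimension condition in (A3) holds when $s+m=o(n^{1/3}/L)$, which is the range of \cite{Jac} up to the factor $L$. Appendix \ref{sec:conditions} discusses (A2).

For $0\le k\le s$, let $\Pc(k)$ be the set of laws of $(\x,y)$ that satisfy (A1), (A2) and
\[
|\Ss|\le s,\qquad \#\{j\in\Ss:|\beta_j^*|<\lambda\}\le k .
\]
Thus $\Pc(0)$ imposes the minimum signal strength condition, and $\Pc(s)$ does not restrict signal strength at all.

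Our running example is the \emph{paired design} with parameter $\rho\in(0,1)$ and $p\ge m+r$. Let $z_1,\dots,z_p$ be independent standard normal variables. Set $x_{m+j}=\rho(\Cm\bm z)_j+\sqrt{1-\rho^2}\,z_{m+j}$ for $1\le j\le r$, and $x_j=z_j$ for all other indices. Each tested contrast then has one proxy among the nuisance predictors.

\section{Testing Algorithms}\label{sec:alg}

The tests depend on one tuning sequence $\gamma\to\infty$, which diverges slowly enough that
\begin{equation}\label{eq:gamma}
\gamma^5r(s+m)^2L^3=o(n),\qquad \gamma^2L=o(n\lambda^2).
\end{equation}
Such a sequence exists under (A3). Put $\lambda_0=\gamma\sqrt{L/n}$ and $\mu^2=\gamma^3rL^2/n$. Split the observations into $\I_0,\I_1,\I_2$, of sizes $n_0=n_1=\lfloor n/\gamma\rfloor$ and $n_2=n-2n_0$. Note that $n_2/n\to1$. For a subsample $\I$ let $\ell_\I(\bv)=|\I|^{-1}\sum_{i\in\I}\{b(\x_i'\bv)-y_i\x_i'\bv\}$.

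\subsection{One-step estimators and screening}
Fix a subsample $\I$, a pilot estimate $\bar\bv$, and a matrix $\A$ with $p$ columns and at most $r$ orthonormal rows. Let $\hat\J=\nabla^2\ell_\I(\bar\bv)$. For a set $\B$ containing the indices of the nonzero columns of $\A$, let $\Gm(\B)$ be the matrix with $p$ rows that equals $(\hat\J_{\B,\B})^{-1}\A_\B'$ on the rows in $\B$ and is zero elsewhere. Define
\[
\hat{\bm\theta}(\B)=\A\bar\bv-\Gm(\B)'\nabla\ell_\I(\bar\bv),\qquad \hat\Ps(\B)=\A\Gm(\B).
\]
This is the one-step estimator of $\A\bv^*$ in which coordinates outside $\B$ stay at their pilot values. Its sensitivity to an error in such a coordinate $j$ is $\Gm(\B)'\hat\J_j$. Algorithm \ref{alg:fs} adds predictors until these sensitivities are small.

\begin{algorithm}[h]
\caption{Forward selection from a starting set $\B$ with candidate set $\F$}\label{alg:fs}
\begin{algorithmic}
\While{some $j\in\F\setminus\B$ has $\norm{\Gm(\B)'\hat\J_j}>\mu$}
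\State Add the smallest such $j$ to $\B$
\EndWhile
\State Return $\B$
\end{algorithmic}
\end{algorithm}

Both tests begin with the same two steps. If a singular matrix is ever encountered, we do not reject.
\begin{enumerate}
\item Compute a lasso estimate $\tilde\bv$ by minimizing $\ell_{\I_0}(\bv)+\lambda_0\norm{\bv}_1$.
\item For each $j\notin\M$, run Algorithm \ref{alg:fs} on $\I_1$ with pilot $\tilde\bv$, with $\A$ the $j$th coordinate row vector, starting from $\{j\}$ and with all predictors as candidates. Call the resulting one-step estimate $\check\beta_j$.
\end{enumerate}
If $\phi$ is known, set $\hat\phi=\phi$. Otherwise set $\hat\phi=\sum_{\I_1}\{y_i-b'(\x_i'\tilde\bv)\}^2/\sum_{\I_1}b''(\x_i'\tilde\bv)$. The remaining steps use $\I_2$ and $\A=\Cm$, and we write $\hat{\bm h}(\B)=\hat{\bm\theta}(\B)-\bm t$.

\subsection{The screened Wald test}
Flag the predictors in
\[
\hat\F=\{j\notin\M:|\check\beta_j|>\gamma/\sqrt n\}.
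\]
Take as pilot the vector $\tilde\bv$ with its coordinates outside $\M\cup\hat\F$ set to zero. Run Algorithm \ref{alg:fs} from $\M$ with candidates $\hat\F$, obtaining $\B$. Reject when
\[
T=n_2\,\hat{\bm h}(\B)'\hat\Ps(\B)^{-1}\hat{\bm h}(\B)/\hat\phi>\chi^2_\alpha(r).
\]

The null standard deviation of $T$ is about $\sqrt{2r}$, so a spurious noncentrality of $o(\sqrt r)$ is harmless. Omitting a correlated predictor contributes noncentrality of order $n\beta_j^{*2}$. A selection consistent method can omit coefficients for which this is of order $\log p$ or more, whereas our liberal threshold limits it to order $\gamma^2$. The set $\hat\F$ may contain far more than $n$ false positives. However, each inactive predictor is flagged with vanishing probability, and we show that adjusting for them therefore costs a vanishing fraction of the information.

\subsection{The cross-product test}
Let $\hat\Ss=\{j\notin\M:|\check\beta_j|>\lambda_0\}$ and $\B_1=\M\cup\hat\Ss$. Take as pilot the vector $\tilde\bv$ with its coordinates outside $\B_1$ set to zero. Run Algorithm \ref{alg:fs} from $\B_1$ with all predictors as candidates, obtaining $\B_2$. Since $\hat\Ps(\B_1)\preceq\hat\Ps(\B_2)$, there are a matrix $\mathbf R$ and numbers $\hat\rho_j\in[0,1)$ with
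\[
\mathbf R\hat\Ps(\B_1)\mathbf R'=\mathbf I_r,\qquad \mathbf R\hat\Ps(\B_2)\mathbf R'=\diag\{(1-\hat\rho_j^2)^{-1}\}.
\]
Define
\[
\bm U=(n_2/\hat\phi)^{1/2}\mathbf R\hat{\bm h}(\B_2),\qquad \bm V=(n_2/\hat\phi)^{1/2}\mathbf R\hat{\bm h}(\B_1),\qquad D_j=V_j-(1-\hat\rho_j^2)U_j,
\]
and reject when $\hat\nu>z_\alpha\hat\sigma$, where
\[
\hat\nu=\sum_{j=1}^r\frac{(1-\hat\rho_j^2)U_j^2-1+2U_jD_j}{1+\hat\rho_j^2},\qquad
\hat\sigma^2=\sum_{j=1}^r\frac{2+4D_j^2/(1-\hat\rho_j^2)}{(1+\hat\rho_j^2)^2}.
\]
Here $\bm U$ is a debiased estimate and $\bm V$ is a post-selection estimate. Under $\mathrm H_0$, the vector $\bm U$ is approximately centered and uncorrelated with $\bm D$, so selection errors in $\bm D$ do not bias the cross product. When selection succeeds, $\hat\nu$ is nearly unbiased for $\nu$.

\section{The Threshold for Oracle Power}\label{sec:threshold}

\subsection{Guarantees below the threshold}

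\begin{thm}\label{thm:wald}
Suppose that \emph{(A3)} holds and $k=o(\sqrt r)$. Choose $\gamma\to\infty$ to satisfy \eqref{eq:gamma} and $\gamma^2k=o(\sqrt r)$. Then:
\begin{enumerate}[label=(\alph*)]
\item uniformly over the laws in $\Pc(k)$ that satisfy $\mathrm H_0$,
\[
\sup_z|\Pr(T\le z)-\Pr(\chi^2(r)\le z)|\to0;
\]
\item uniformly over all laws in $\Pc(k)$,
\[
\Pr\{T>\chi^2_\alpha(r)\}\ge\Pi(\nu)-o(1).
\]
\end{enumerate}
\end{thm}

Part (b) covers alternatives of every size and direction, including those with weak nuisance coefficients. Taking $k=s$ shows that the minimum signal strength condition can be removed entirely when $s=o(\sqrt r)$, although no method can then recover $\Ss$ uniformly.

\subsection{Sharpness of the threshold}\label{sec:lower}
Our lower bounds are local. They hold even if the test knows $\phi$, the law of $\x$, and a reference point $\bv^0$. In these bounds $\Ss$, $\J$ and the $\rho_j$ are evaluated at $\bv^0$.
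\begin{enumerate}[label=(A\arabic*),start=4]
\item $b''\le K$ on $\mathbb R$. The law with coefficient $\bv^0$ satisfies $\mathrm H_0$, (A1) and (A2). Moreover $|\Ss|+k\le s$ and $|\beta_j^0|\ge\lambda+\sqrt{r/n}$ for all $j\in\Ss$.
\end{enumerate}

Equip $\mathbb R^p$ with the inner product $\langle\bm u,\bm v\rangle=\bm u'\J\bm v/\phi$. Within the space of vectors supported on $\M\cup\Ss$, let $\mathcal U$ be the orthogonal complement of those annihilated by $\Cm$. It has dimension $r$. A vector $\bm u\in\mathcal U$ has squared length $(\Cm\bm u)'\Ps_o^{-1}\Cm\bm u/\phi$, and its squared distance from $\ker\Cm$ is $(\Cm\bm u)'\Ps_f^{-1}\Cm\bm u/\phi$. Diagonalizing these two forms gives an orthonormal basis $\bm u_1,\dots,\bm u_r$ of $\mathcal U$ whose projections on $\ker\Cm$ are $\rho_j\bm v_j$, where the $\bm v_j$ with $\rho_j>0$ are orthonormal. Set $\bm v_j=\bm0$ if $\rho_j=0$. Then $\langle\bm u_i,\bm v_j\rangle$ equals $\rho_j$ if $i=j$ and zero otherwise.

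We call the $\bm v_j$ the \emph{canonical directions}. Let $\omega\ge1$ bound the number of nonzero coordinates of each $\bm v_j$ outside $\M\cup\Ss$, and let $\bar\omega$ be the number of such coordinates used by all of them together. In the paired design with $\bv^0=\bm0$ we have $\rho_j=\rho$ and may take $\omega=1$.

Let $\Nc_0(k)$ consist of the vectors $\bv$ that satisfy $\mathrm H_0$ and $\norm{\bv-\bv^0}\le\sqrt{r/n}$ and have at most $k$ nonzero coordinates outside $\M\cup\Ss$. For fixed $\kappa>0$ let
\[
\Nc_1(\kappa)=\{\bv^0+n^{-1/2}\bm u:\bm u\in\mathcal U,\ \langle\bm u,\bm u\rangle=\kappa\sqrt r\}.
\]
For large $n$, and after enlarging $K$, the laws in $\Nc_0(k)$ belong to $\Pc(k)$. Those in $\Nc_1(\kappa)$ belong to $\Pc(0)$ and have $\nu=(1+o(1))\kappa\sqrt r$ (see Appendix \ref{sec:conditions}). We call tests $\psi_n$ \emph{$k$-valid} if $\limsup_n\sup_{\bv\in\Nc_0(k)}\E_{\bv}\psi_n\le\alpha$.

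\begin{thm}\label{thm:lower}
Suppose that \emph{(A3)} and \emph{(A4)} hold, $\liminf k/(\omega\sqrt r)>0$, and $\liminf r^{-1}\sum_j\rho_j^4>0$. Then for every $\kappa>0$, all $k$-valid tests satisfy
\[
\limsup_n\inf_{\bv\in\Nc_1(\kappa)}\E_{\bv}\psi_n<\Phi(\kappa/\sqrt2-z_\alpha)=\Pi(\kappa\sqrt r).
\]
\end{thm}

The loss occurs at alternatives that satisfy the signal strength condition. It is caused solely by the need to keep the size at nulls that do not. Combining the two theorems gives our main conclusion.

\begin{cor}\label{cor:iff}
Consider a nondegenerate GLM with bounded $b''$, such as linear or logistic regression, and let $K$ be sufficiently large. Suppose that \emph{(A3)} holds, $p\ge m+r$ and $\bm t=\bm0$. Tests with size at most $\alpha+o(1)$ uniformly over $\Pc(k)$ and power at least $\Pi(\nu)-o(1)$ uniformly over $\Pc(0)$ exist if and only if $k=o(\sqrt r)$.
\end{cor}

\section{Power at and Beyond the Threshold}\label{sec:beyond}

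\subsection{The critical window}
In the paired design the whole transition can be computed. Define
\[
\Upsilon(x)=\frac2{x^2}\int_0^x\arsinh(u)\,du=\frac{2\{x\arsinh(x)-\sqrt{1+x^2}+1\}}{x^2}.
\]
This function decreases from $1$ to $0$ on $(0,\infty)$.

\begin{thm}\label{thm:critical}
Consider the Gaussian linear model with $\phi=1$, the hypothesis $\bv^*_\M=\bm0$ with $m=r$ and $\Cm_\M=\mathbf I_r$, and the paired design with known $\rho\in(0,1)$. Fix $c,\kappa>0$, and suppose that $r\to\infty$ and $r^3L^3=o(n)$. Let $\mathcal V$ be the set of alternatives with $\bv_{\M^c}=\bm0$ and $n\beta_j^2=\kappa/\sqrt r$ for all $j\in\M$. Put
\[
\Ef_c=\big\{1-\rho^4\,\Upsilon(\kappa\rho^2/c)\big\}^{1/2}.
\]
If tests have size at most $\alpha+o(1)$ uniformly over all nuisance vectors with at most $c\sqrt r$ nonzero entries, then their minimum power over $\mathcal V$ is at most $\Pi(\Ef_c\kappa\sqrt r)+o(1)$. An explicit test of this size, depending on $c$, $\kappa$ and $\rho$, attains the bound.
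\end{thm}

As $c$ increases from $0$ to $\infty$, the efficiency falls continuously from $1$ to $\sqrt{1-\rho^4}$. It never reaches the debiased value $1-\rho^2$. We next extend this limiting efficiency to general designs and GLMs.

\subsection{An unrestricted number of weak signals}
Define
\[
\Ef_\infty=\Big\{\frac1r\sum_{j=1}^r\frac1{1-\rho_j^4}\Big\}^{-1/2}.
\]

\begin{thm}\label{thm:cross}
Suppose that \emph{(A3)} and \eqref{eq:gamma} hold. Then:
\begin{enumerate}[label=(\alph*)]
\item $\Pr(\hat\nu>z_\alpha\hat\sigma)\to\alpha$ uniformly over the laws in $\Pc(s)$ that satisfy $\mathrm H_0$;
\item $\Pr(\hat\nu>z_\alpha\hat\sigma)\ge\Pi(\Ef_\infty\nu)-o(1)$ uniformly over $\Pc(0)$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:envelope}
Suppose that \emph{(A3)} and \emph{(A4)} hold, and that either $k\ge\bar\omega$ or $k/(\omega\sqrt r)\to\infty$. Then for every $\kappa>0$, all $k$-valid tests satisfy
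\[
\inf_{\bv\in\Nc_1(\kappa)}\E_{\bv}\psi_n\le\Pi(\Ef_\infty\kappa\sqrt r)+o(1).
\]
\end{thm}

Under the conditions of Theorem \ref{thm:envelope}, the cross-product test is therefore asymptotically maximin over $\Nc_1(\kappa)$. Since $\rho_j\bm v_j=\bm u_j-\J^{-1}\Cm'\Ps_f^{-1}\Cm\bm u_j$, the quantity $\bar\omega$ is at most the number of nonzero rows of $\J^{-1}\Cm'$ outside $\M$. For example, $\bar\omega\le2m$ in a linear model with first order autoregressive predictors. The gain over debiasing can be large. With all $\rho_j=0.7$ the efficiency is $0.87$ rather than $0.51$, and with all $\rho_j=0.9$ it is $0.59$ rather than $0.19$.

\begin{remark}
Theorem \ref{thm:cross}(b) makes no claim about alternatives outside $\Pc(0)$. As a safeguard, one may also reject when $\sum_j(1-\hat\rho_j^2)U_j^2>r+\gamma\sqrt r$. Both conclusions then remain true, and the power tends to one along any sequence in $\Pc(s)$ with $\nu/(\gamma\sqrt r)\to\infty$. We verify this in the proof of the theorem.
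\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}
For a growing number of constraints, and under our regularity conditions, the minimum signal strength condition may fail for $o(\sqrt r)$ coefficients at no asymptotic cost. In linear and logistic regression this order cannot be improved over our class of designs. Thus oracle power is available in problems where the strong oracle property is unattainable.

Our results are first order asymptotic statements for random designs. They rely on sample splitting and a slowly diverging $\gamma$, and we have not studied finite-sample performance. We do not claim that the dimension condition in (A3) is optimal. The threshold $\sqrt r$ is a worst case over designs, and a particular design may tolerate more weak signals. The exact transition is established only for the design and alternatives of Theorem \ref{thm:critical}.

\appendix
\section{Theoretical Proofs}

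To prove a uniform statement we fix an arbitrary sequence of laws in the relevant class, and we pass to subsequences when convenient. Error terms for vectors are measured in Euclidean norm. Put
\[
d=s+m,\qquad Q=\frac n{(\gamma L)^2},\qquad\eta=\frac{\gamma dL}{\sqrt n},\qquad w_i^*=b''(\x_i'\bv^*).
\]
By \eqref{eq:gamma}, we have $d=o(Q)$, $\eta=o(r^{-1/2})$ and $\lambda_0=o(\lambda)$. By (A1) and (A2), $\norm\J\lesssim1$. We call a pilot $\bar\bv$ \emph{accurate} if $\De=\bv^*-\bar\bv$ satisfies $\norm\De\lesssim\sqrt d\lambda_0$ and $\norm\De_1\lesssim d\lambda_0$ with high probability.

\subsection{Supporting lemmas}

\begin{lemma}\label{lem:design}
With high probability, $\max_{i,j}|x_{ij}|\lesssim\sqrt L$ and the following holds for each of the three subsamples, with $N$ its size. The matrices $\J^*=N^{-1}\sum w_i^*\x_i\x_i'$ and $N^{-1}\sum\x_i\x_i'$ differ from their means by $O(\sqrt{L/N})$ entrywise, and by $o(1)$ in spectral norm on all principal submatrices of size at most $Q$. Moreover, $\tilde\bv$ is accurate.
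\end{lemma}

\begin{proof}
The first bound follows from (A1) and a union bound. For $N$ independent copies of a sub-Gaussian vector in $\mathbb R^q$ and $q+u\le N$, the sample second moment matrix is within $O(\sqrt{(q+u)/N})$ of its mean with probability at least $1-2e^{-u}$ \citep[Remark 5.40]{Ver}. Apply this to subvectors of $\x_i$ and $\sqrt{w_i^*}\x_i$, with $u=2qL$ and a union bound over index sets. Taking $q=2$ gives the entrywise bound. Taking $q=\min(p,\lfloor Q\rfloor)$ gives the spectral bound, because $QL/N\lesssim1/(\gamma L)$.

Conditionally on the predictors, Bernstein's inequality gives $\norm{\nabla\ell_{\I_0}(\bv^*)}_\infty\lesssim\sqrt{L/n_0}+L^{3/2}/n_0=o(\lambda_0)$ with high probability. Let $\bv$ be any point at which the lasso objective is no larger than at $\bv^*$. Put $\bm v=u(\bv-\bv^*)$, where $u\in(0,1]$ is the largest number for which $\norm{\bm v}_1\max|x_{ij}|\le1$. By convexity, the objective at $\bv^*+\bm v$ is also no larger than at $\bv^*$. Condition (A2) implies
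\begin{equation}\label{eq:sc}
e^{-K|z'|}b''(z)\le b''(z+z')\le e^{K|z'|}b''(z).
\end{equation}
A second order expansion therefore yields
\[
e^{-K}\bm v'\J^*\bm v\le\lambda_0\big(3\norm{\bm v_{\M\cup\Ss}}_1-\norm{\bm v_{(\M\cup\Ss)^c}}_1\big).
\]
Hence $\norm{\bm v}_1\le4\sqrt d\norm{\bm v}$. Since $d\sqrt{L/n_0}\to0$, the entrywise bound gives $\bm v'\J^*\bm v\ge\norm{\bm v}^2/(2K)$. It follows that $\norm{\bm v}\lesssim\sqrt d\lambda_0$ and $\norm{\bm v}_1\lesssim d\lambda_0$. Thus $\norm{\bm v}_1\max|x_{ij}|\lesssim\eta\to0$, which forces $u=1$. A minimizer therefore exists, and every minimizer is accurate.
\end{proof}

\begin{lemma}\label{lem:onestep}
Let $\I$ be $\I_1$ or $\I_2$, with size $N$ and design matrix $\mathbf X$. Let $\bar\bv$ be an accurate pilot independent of $\I$. Put $w_i=b''(\x_i'\bar\bv)$ and $\Hm(\B)=\mathbf X\Gm(\B)/\sqrt N$. On an event of probability tending to one, determined by the pilot and $\mathbf X$, we have $w_i^*/w_i=1+O(\eta)$ for all $i$, and the following statements hold uniformly in $\A$ and in $\B$ with $|\B|\le Q$.
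\begin{enumerate}[label=(\alph*)]
\item $\hat\Ps(\B)=(1+o(1))\A_\B(\J_{\B,\B})^{-1}\A_\B'$, and its eigenvalues are bounded away from $0$ and $\infty$.
\item $\norm{\Hm(\B)}\lesssim1$, and the rows of $\Hm(\B)$ have norm $o(L^{-1/2})$. If $\B\subseteq\B'$ and $|\B'|\le Q$, then $\Hm(\B)'\diag\{w_i\}\Hm(\B')=\hat\Ps(\B)$.
\item With a remainder that does not depend on $\bm\varepsilon$,
\[
\sqrt N\{\hat{\bm\theta}(\B)-\A\bv^*\}=\Hm(\B)'\bm\varepsilon+\sqrt N\sum_{j\notin\B}\Gm(\B)'\hat\J_j\Delta_j+o(1).
\]
\item From any starting set of size at most $d$ and with any candidate set $\F$, Algorithm \ref{alg:fs} returns a set with $|\B|\le Q/2$. For this set, the terms in (c) with $j\in\F\setminus\B$ contribute $o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\max_i|\x_i'\De|\lesssim\sqrt L\,d\lambda_0=\eta$, so \eqref{eq:sc} gives $w_i^*/w_i=1+O(\eta)$. Lemma \ref{lem:design} then gives $\hat\J_{\B,\B}=(1+o(1))\J_{\B,\B}$. This proves (a), as well as $\norm{\Gm(\B)}\lesssim1$ and $\norm{\Hm(\B)}\lesssim1$. Each row of $\Hm(\B)$ has norm $\lesssim\sqrt{QL/N}\lesssim(\gamma L)^{-1/2}$. The matrix $\hat\J\Gm(\B')$ agrees with $\A'$ on the rows in $\B'$, so $\Gm(\B)'\hat\J\Gm(\B')=\hat\Ps(\B)$. This proves (b).

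For (c), write $y_i-b'(\x_i'\bar\bv)=\varepsilon_i+w_i\x_i'\De+R_i$, where $|R_i|\lesssim(\x_i'\De)^2$ by (A2). Given the pilot, $\sum_i(\x_i'\De)^4$ has mean $\lesssim n\norm\De^4\lesssim\gamma^4d^2L^2/n\to0$. The remainder $\Hm(\B)'\bm R$ is therefore $o(1)$ with high probability, uniformly in $\A$ and $\B$. The identity $\sum_{j\in\B}\Gm(\B)'\hat\J_j\Delta_j=\A\De$ completes the proof of (c).

For (d), let $j\notin\B$ and $\bm a=\Gm(\B)'\hat\J_j$. Since $\A_j=\bm0$, block inversion gives
\[
\hat\Ps(\B\cup\{j\})=\hat\Ps(\B)+\frac{\bm a\bm a'}{\hat J_{jj}-\hat\J_{j,\B}(\hat\J_{\B,\B})^{-1}\hat\J_{\B,j}} .
\]
While the set has size at most $Q$, each step raises $\tr\hat\Ps$ by at least a constant multiple of $\mu^2$, and $\tr\hat\Ps\lesssim r$ by (a). The algorithm thus stops after $O(r/\mu^2)=O(Q/\gamma)$ steps. At termination, the terms with $j\in\F\setminus\B$ contribute at most
\[
\sqrt n\,\mu\norm\De_1\lesssim(\gamma^5rd^2L^3/n)^{1/2}\to0.\qedhere
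\]
\end{proof}

\begin{lemma}\label{lem:screen}
For laws in $\Pc(k)$, the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item With high probability, $\{j\notin\M:|\beta_j^*|\ge2\lambda_0\}\subseteq\hat\Ss\subseteq\Ss\cap\hat\F$. The pilots used on $\I_2$ by the two tests are accurate.
\item $n\norm{\bv^*_{\Ss\setminus\hat\F}}^2=O_p(\gamma^2k)$.
\item $\norm{\bm a_{\hat\F\setminus\Ss}}^2=O_p(\norm{\bm a}^2/\gamma)$ for every nonrandom $\bm a\in\mathbb R^p$.
\item $\hat\phi/\phi=1+o_p(r^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\I_0$ and the predictors in $\I_1$, within the event of Lemma \ref{lem:onestep}. Uniformly in $j\notin\M$,
\[
\sqrt{n_1}(\check\beta_j-\beta_j^*)=W_j+o(1),
\]
where $W_j$ is a linear combination of the errors whose coefficient vector has bounded Euclidean norm and entries $o(L^{-1/2})$. Thus $\E W_j^2\lesssim1$, and Bernstein's inequality gives $\max_j|W_j|\lesssim\sqrt L$ with high probability. Consequently $\max_j|\check\beta_j-\beta_j^*|=o(\lambda_0)$, which gives the inclusions in (a). On the coordinates that either pilot sets to zero, its error has at most $s$ nonzero entries, each smaller than $2\lambda_0$. Both pilots are therefore accurate.

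By (a), every $j\in\Ss\setminus\hat\F$ is weak, and it satisfies $n\beta_j^{*2}\lesssim\gamma^2+\gamma W_j^2$. The sum of these bounds over the at most $k$ weak indices has mean $O(\gamma^2k)$, which proves (b). If $j\in\hat\F\setminus\Ss$, then $|W_j|\ge\sqrt\gamma/2$ for large $n$. This has probability $O(1/\gamma)$ for each $j$, and (c) follows from Markov's inequality.

For (d), the residuals on $\I_1$ equal $\varepsilon_i+O(\eta)$, and $n_1^{-1}\sum(\varepsilon_i^2-\phi w_i^*)=O_p(n_1^{-1/2})$. Also $\E w_i^*\gtrsim1$, because $K^{-2}\le(\E w_i^*x_{i1}^2)^2\le\E w_i^*\,\E w_i^*x_{i1}^4$. Hence $\hat\phi/\phi=1+O_p(\eta+n_1^{-1/2})=1+O_p(\eta)$.
\end{proof}

The next lemma is a version of the invariance principle for multilinear forms \citep{Rot}.

\begin{lemma}\label{lem:clt}
Let the $\varepsilon_i$ be independent and centered, with bounded fourth moments. Let $\Hm$ be a nonrandom matrix with at most $2r$ columns, $\norm\Hm\lesssim1$, and row norms at most $\delta\to0$. Put $\bm\xi=\Hm'\bm\varepsilon$ and $\bm\Omega=\Cov(\bm\xi)$. For a symmetric matrix $\mathbf N$ with $\norm{\mathbf N}\lesssim1$ and a vector $\bm a$, let
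\[
S=\bm\xi'\mathbf N\bm\xi-\tr(\mathbf N\bm\Omega)+\bm a'\bm\xi,\qquad\sigma^2=2\tr\{(\mathbf N\bm\Omega)^2\}+\bm a'\bm\Omega\bm a .
\]
Then $\E S^2\lesssim r+\norm{\bm a}^2$. If $r\to\infty$ and $\sigma^2\gtrsim r+\norm{\bm a}^2$, then $S/\sigma$ converges in distribution to $N(0,1)$.
\end{lemma}

\begin{proof}
Let $\mathbf P=\Hm\mathbf N\Hm'$ and $\iota_i=(\Hm\bm a)_i^2+\sum_lP_{il}^2$. Then $\sum_i\iota_i\lesssim r+\norm{\bm a}^2$ and $\max_i\iota_i\lesssim\delta^2(1+\norm{\bm a}^2)$. The diagonal part $\sum_iP_{ii}(\varepsilon_i^2-\E\varepsilon_i^2)$ of $S$ has variance $\lesssim\delta^2r$. The rest of $S$ is multilinear and has variance $\lesssim\sum_i\iota_i$. This proves the moment bound.

In the multilinear part, replace the $\varepsilon_i$ one at a time by centered normal variables with the same variances. At step $i$, the coefficient of $\varepsilon_i$ is independent of $\varepsilon_i$ and has fourth moment $\lesssim\iota_i^2$. For a test function with three bounded derivatives, applied after division by $\sigma$, Taylor's theorem bounds the total change in expectation by a constant times $\sum_i\iota_i^{3/2}/\sigma^3\lesssim\delta$. The diagonal part is negligible for both sets of variables, so it suffices to treat normal errors.

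In that case $S$ has the law of $\sum_j\{\lambda_j(z_j^2-1)+c_jz_j\}$, with independent standard normal $z_j$, $|\lambda_j|\lesssim1$ and $\sum_j(2\lambda_j^2+c_j^2)=\sigma^2$. Each cumulant of order at least three is $O(\sigma^2)$. Since $\sigma\to\infty$, the normal limit follows.
\end{proof}

\subsection{Proofs of the testing guarantees}
In this subsection we condition on $\I_0$, $\I_1$ and the predictors in $\I_2$. This fixes the pilots, all selected sets, and $\hat\phi$. The errors in $\I_2$ remain independent and centered, with variances $\phi w_i^*$. We work on events of probability tending to one on which the conclusions of the preceding lemmas hold with deterministic error bounds.

\begin{proof}[Proof of Theorem \ref{thm:wald}]
\textbf{Part 1.} By Lemma \ref{lem:onestep}, we can write $T=(\phi/\hat\phi)\norm{\bm\zeta+\bm\xi}^2$. Here $\bm\zeta$ is conditionally constant, $\bm\xi=\{\phi\hat\Ps(\B)\}^{-1/2}\Hm(\B)'\bm\varepsilon$, and $\norm{\Cov(\bm\xi)-\mathbf I_r}\lesssim\eta$. Outside $\M\cup\hat\F$ the pilot error equals $\bv^*$. Since $|\B\cup\Ss|\le Q$, these coordinates contribute $O(\sqrt n\norm{\bv^*_{\Ss\setminus\hat\F}})$ to the sum in Lemma \ref{lem:onestep}(c). Lemmas \ref{lem:onestep}(d) and \ref{lem:screen}(b) therefore give
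\begin{equation}\label{eq:zeta}
\big\|\bm\zeta-(n_2/\phi)^{1/2}\hat\Ps(\B)^{-1/2}\bm h\big\|=O_p(\gamma\sqrt k)+o_p(1)=o_p(r^{1/4}).
\end{equation}
Apply Lemma \ref{lem:clt} with $\mathbf N=\mathbf I_r$ and $\bm a=2\bm\zeta$. Because $r\eta=o(\sqrt r)$, the variable
\[
\frac{\norm{\bm\zeta+\bm\xi}^2-r-\norm{\bm\zeta}^2}{(2r+4\norm{\bm\zeta}^2)^{1/2}}
\]
is conditionally asymptotically standard normal. Under $\mathrm H_0$, \eqref{eq:zeta} and Lemma \ref{lem:screen}(d) show that $(T-r)/\sqrt{2r}$ converges to $N(0,1)$. The same is true of a $\chi^2(r)$ variable, which proves (a).

In general $(\hat\phi/\phi)\chi^2_\alpha(r)=r+\sqrt{2r}\{z_\alpha+o_p(1)\}$. Considering separately the cases in which $\norm{\bm\zeta}^2/\sqrt r$ is bounded or diverges, we find that the conditional power is $\Pi(\norm{\bm\zeta}^2)+o_p(1)$. By \eqref{eq:zeta} and Lemma \ref{lem:onestep}(a), part (b) will follow from
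\begin{equation}\label{eq:eff}
\bm h'\Ps(\B)^{-1}\bm h\ge(1-o_p(1))\,\bm h'\Ps_o^{-1}\bm h .
\end{equation}

\noindent\textbf{Part 2.} Assume $\bm h\ne\bm0$, and put $\bm v=\Ps_o^{-1}\bm h$, $\bm c=\Cm'\bm v$ and $q=\bm h'\Ps_o^{-1}\bm h$. Let $\bm g^0$ be the vector supported on $\M\cup\Ss$ for which $\bm a=\J\bm g^0$ agrees with $\bm c$ on $\M\cup\Ss$. Then $\bm g^{0\prime}\J\bm g^0=q$, the vector $\bm a$ is nonrandom, and $\norm{\bm a}^2\lesssim q$.

Let $\bar{\bm a}$ equal $\bm a$ on $\hat\F\setminus\Ss$ and zero elsewhere, and put $\bm g=\bm g^0-\J^{-1}\bar{\bm a}$. Since $\bm c$ vanishes outside $\M$, the vector $\J\bm g=\bm a-\bar{\bm a}$ agrees with $\bm c$ on $\M\cup\Ss\cup\hat\F$, which contains $\B$. Taking maxima over $\bm z$ supported on $\B$, we obtain
\[
\bm v'\Ps(\B)\bm v=\max_{\bm z}(2\bm z'\bm c-\bm z'\J\bm z)=\max_{\bm z}(2\bm z'\J\bm g-\bm z'\J\bm z)\le\bm g'\J\bm g .
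\]
The supports of $\bm g^0$ and $\bar{\bm a}$ are disjoint, so $\bm g'\J\bm g=q+\bar{\bm a}'\J^{-1}\bar{\bm a}$. By Lemma \ref{lem:screen}(c) this is $q\{1+O_p(1/\gamma)\}$. Finally, the Cauchy--Schwarz inequality gives $\bm h'\Ps(\B)^{-1}\bm h\ge(\bm v'\bm h)^2/\{\bm v'\Ps(\B)\bm v\}$. Since $\bm v'\bm h=q$, this proves \eqref{eq:eff}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cross}]
\textbf{Part 1.} Lemma \ref{lem:screen}(a) gives $|\B_1|\le d$, so Lemma \ref{lem:onestep} applies to $\B_1$ and $\B_2$. In particular $\norm{\mathbf R}\lesssim1$, and the $\hat\rho_j$ are bounded away from one. Write $(\bm U,\bm D)=(\bar{\bm U},\bar{\bm D})+\bm\xi$, where bars denote conditional means. The vector $\bm\xi$ has the form required in Lemma \ref{lem:clt}. By Lemmas \ref{lem:onestep}(b) and \ref{lem:screen}(d), its covariance is within $o(r^{-1/2})$ in spectral norm of a block diagonal matrix $\bm\Omega_0$. On the pair $(U_j,D_j)$, the blocks of $\bm\Omega_0$ and of the quadratic form $\mathbf N$ in $\hat\nu$ are
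\[
\bm\Omega_{0j}=\begin{pmatrix}(1-\hat\rho_j^2)^{-1}&0\\0&\hat\rho_j^2\end{pmatrix},\qquad
\mathbf N_j=\frac1{1+\hat\rho_j^2}\begin{pmatrix}1-\hat\rho_j^2&1\\1&0\end{pmatrix}.
\]
Direct calculation gives $\tr(\mathbf N_j\bm\Omega_{0j})=(1+\hat\rho_j^2)^{-1}$ and $\tr\{(\mathbf N_j\bm\Omega_{0j})^2\}=(1-\hat\rho_j^4)^{-1}$. Hence
\begin{equation}\label{eq:nuhat}
\hat\nu=\bar\nu+S+o(\sqrt r),\qquad\bar\nu=\sum_j\frac{(1-\hat\rho_j^2)\bar U_j^2+2\bar U_j\bar D_j}{1+\hat\rho_j^2},
\end{equation}
where $S$ is as in Lemma \ref{lem:clt} with $\bm a=2\mathbf N(\bar{\bm U},\bar{\bm D})$. The moment bound in that lemma also gives
\begin{equation}\label{eq:sighat}
\hat\sigma^2=(1+o_p(1))\sum_j\left\{\frac2{1-\hat\rho_j^4}+\frac{4\bar D_j^2}{(1-\hat\rho_j^2)(1+\hat\rho_j^2)^2}\right\},
\end{equation}
because the sum is of order $r+\norm{\bar{\bm D}}^2$. All predictors were candidates for $\B_2$, so Lemma \ref{lem:onestep}(d) gives $\bar{\bm U}=\bm\delta+o(1)$, where $\bm\delta=(n_2/\hat\phi)^{1/2}\mathbf R\bm h$.

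\noindent\textbf{Part 2.} Under $\mathrm H_0$ we have $\norm{\bar{\bm U}}=o(1)$, while $\bar{\bm D}$ may be arbitrary. Up to a vector of norm $o(1)$, the vector $\bm a$ has entries $2\bar D_j/(1+\hat\rho_j^2)$ in the $U$ coordinates and zero in the $D$ coordinates. Thus $\sigma^2$ in Lemma \ref{lem:clt} is asymptotic to the sum in \eqref{eq:sighat}, and $\sigma^2\gtrsim r+\norm{\bm a}^2$. Moreover $\bar\nu=o(1+\norm{\bar{\bm D}})=o(\sigma)$. It follows that $\hat\nu/\hat\sigma$ converges to $N(0,1)$, which proves (a).

\noindent\textbf{Part 3.} On $\Pc(0)$ we have $\hat\Ss=\Ss$ with high probability. The pilot error then vanishes outside $\B_1$, so $\bm V$ also has conditional mean $\bm\delta+o(1)$. Therefore
\[
\bar{\bm D}=(\hat\rho_j^2\delta_j)_j+o(1),\qquad\bar\nu=\norm{\bm\delta}^2+o(1+\norm{\bm\delta}),\qquad\norm{\bm\delta}^2=(1+o(1))\nu .
\]
If $\nu/\sqrt r\to\infty$, then $S$ and $\hat\sigma$ are $O_p(\sqrt{r+\nu})=o_p(\nu)$, and the power tends to one. If $\nu=O(\sqrt r)$, then $\norm{\bm a}^2$ and $\norm{\bar{\bm D}}^2$ are $o(r)$. By \eqref{eq:nuhat}, \eqref{eq:sighat} and Lemma \ref{lem:clt}, the conditional power is
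\[
\Phi\Big(\nu\Big\{2\sum_j(1-\hat\rho_j^4)^{-1}\Big\}^{-1/2}-z_\alpha\Big)+o(1).
\]
Lemma \ref{lem:onestep}(a) gives $\hat\Ps(\B_1)=(1+o(1))\Ps_o$ and $\hat\Ps(\B_2)\preceq(1+o(1))\Ps_f$. By the min-max theorem, the sorted correlations satisfy $\hat\rho_j^2\le\rho_j^2+o(1)$ uniformly in $j$. The $\rho_j$ are bounded away from one, so (b) follows.

Finally, for any law in $\Pc(s)$, the safeguard statistic in the remark has conditional mean $r+o(\sqrt r)+\sum_j(1-\hat\rho_j^2)\bar U_j^2$ and variance $O(r+\norm{\bar{\bm U}}^2)$. Since $\bar{\bm U}=\bm\delta+o(1)$ and $\norm{\bm\delta}^2$ is of the same order as $\nu$, Chebyshev's inequality proves the remark.
\end{proof}

\subsection{Proofs of the lower bounds}
Write $\bv=\bv^0+n^{-1/2}\bm w$. Under the \emph{alternative prior}, $\bm w=\sum_j\pm\tau_j\bm u_j$ with independent uniform signs. Under the \emph{null prior}, $\bm w=\sum_j\theta_j\bm v_j$, where the $\theta_j$ are independent, equal $\pm a_j$ with probability $\pi_j/2$ each, and are zero otherwise. We take $\pi_j=0$ when $\rho_j=0$. Define $g_a(z)=e^{-a^2/2}\cosh(az)-1$.

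\begin{lemma}\label{lem:mix}
Suppose that \emph{(A3)} and \emph{(A4)} hold, and that $\tau_j^2\lesssim r^{-1/2}$, $a_j\lesssim1$ and $\pi_ja_j^2\lesssim r^{-1/2}$ uniformly in $j$. Define $\Xi\ge0$ by
\[
\Xi^2=\sum_{j=1}^r\big\{\tau_j^4/2-\pi_ja_j^2\tau_j^2\rho_j^2+\pi_j^2(\cosh a_j^2-1)\big\}.
\]
If tests have average rejection probability at most $\alpha+o(1)$ under the null prior, then their average power under the alternative prior is at most $\Phi(\Xi-z_\alpha)+o(1)$.
\end{lemma}

\begin{proof}
\textbf{Part 1.} Let $\E_0$ denote expectation at $\bv^0$, and put $\bm\xi=n^{-1/2}\phi^{-1}\sum_i\x_i\{y_i-b'(\x_i'\bv^0)\}$. The likelihood ratio of $\bv^0+n^{-1/2}\bm w$ to $\bv^0$ is $\mathcal L_{\bm w}=\exp\{\bm w'\bm\xi-\Lambda(\bm w)\}$, where
\[
\Lambda(\bm w)=\phi^{-1}\sum_i\big\{b(\x_i'\bv^0+n^{-1/2}\x_i'\bm w)-b(\x_i'\bv^0)-n^{-1/2}b'(\x_i'\bv^0)\x_i'\bm w\big\}.
\]
Under either prior, $\norm{\bm w}^2\lesssim r$ surely. Put $R=\Lambda(\bm w)-\langle\bm w,\bm w\rangle/2$. Since $|b'''|\le K^2$, we have $|\E R|\lesssim r^{3/2}/\sqrt n\to0$. Since $b''\le K$, the independent summands of $\Lambda(\bm w)$ have sub-exponential norm $O(r/n)$. For $u\in\{1,2\}$ it follows that $1\le\E e^{u(R-\E R)}\le e^{O(r^2/n)}$, and hence $\E(e^R-1)^2\to0$. The variable $R$ depends only on the predictors, whose law does not depend on $\bm w$. Therefore, uniformly in $\bm w$,
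\[
\E_0\big|\mathcal L_{\bm w}-\exp\{\bm w'\bm\xi-\langle\bm w,\bm w\rangle/2\}\big|=\E|1-e^R|\to0 .
\]
Let $\mathcal L_1$ and $\mathcal L_0$ be the averages of $\mathcal L_{\bm w}$ under the alternative and null priors. With $Y_j=\bm u_j'\bm\xi$ and $Z_j=\bm v_j'\bm\xi$, orthonormality gives
\begin{equation}\label{eq:products}
\mathcal L_1=\prod_j\{1+g_{\tau_j}(Y_j)\}+o_p(1),\qquad\mathcal L_0=\prod_j\{1+\pi_jg_{a_j}(Z_j)\}+o_p(1).
\end{equation}

\noindent\textbf{Part 2.} We use the following consequence of Theorem 1 of \cite{Bon}. If $\bm X\in\mathbb R^q$ is centered with identity covariance, then the normalized sum of $n$ independent copies is within $O\{q^{1/4}(\E\norm{\bm X}^4)^{1/2}/\sqrt n\}$ of $N(\bm0,\mathbf I_q)$ in quadratic Wasserstein distance, with a universal constant. Apply this to the score in an orthonormal basis of the span of the $\bm u_j$ and $\bm v_j$. The bound is $O(r^{5/4}/\sqrt n)=o(1)$. We can thus couple $(\bm Y,\bm Z)$ within distance $o_p(1)$ of a centered normal vector $(\bm Y^*,\bm Z^*)$ with the same covariance. Its pairs $(Y_j^*,Z_j^*)$ are independent, with unit variances and correlation $\rho_j$, except that $Z_j^*=0$ when $\rho_j=0$.

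The derivative of $\log\{1+\pi g_a(z)\}$ is at most $\pi a^2|z|e^{a|z|}$ in absolute value. On the unit ball around $(\bm Y^*,\bm Z^*)$, the logarithms of both products in \eqref{eq:products} therefore have gradients of norm $O_p(1)$. Replacing $(\bm Y,\bm Z)$ by $(\bm Y^*,\bm Z^*)$ changes these logarithms by $o_p(1)$.

\noindent\textbf{Part 3.} The pairs $X_{1j}=g_{\tau_j}(Y_j^*)$, $X_{0j}=\pi_jg_{a_j}(Z_j^*)$ are independent over $j$, centered, and have fourth moments $O(r^{-2})$. Hence, for $i=0,1$,
\[
\sum_j\log(1+X_{ij})=\sum_jX_{ij}-\tfrac12\sum_j\E X_{ij}^2+o_p(1).
\]
Standard normal variables $Y,Z$ with correlation $\rho$ satisfy $\E g_a(Y)g_{a'}(Z)=\cosh(aa'\rho)-1$. This gives $\sum_j\E(X_{1j}-X_{0j})^2=\Xi^2+o(1)$. Pass to a subsequence along which $\Xi$ and the covariances converge. By Lyapunov's theorem, $(\mathcal L_0,\mathcal L_1)$ converges in distribution to $(e^{N_0},e^{N_1})$, where $(N_0,N_1)$ is normal, $\E e^{N_i}=1$, and $N_1-N_0$ has variance $\lim\Xi^2$. Since $\E_0\mathcal L_i=1$, both sequences are uniformly integrable.

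For any $u>0$ and any test $\psi$, we have $\E_0\psi\mathcal L_1\le u\E_0\psi\mathcal L_0+\E_0(\mathcal L_1-u\mathcal L_0)_+$. The limiting power is thus at most $u\alpha+\E(e^{N_1}-ue^{N_0})_+$. Write $\Xi$ for its limit. Under the measure tilted by $e^{N_0}$, the difference $N_1-N_0$ is $N(-\Xi^2/2,\Xi^2)$. The choice $u=\exp(\Xi z_\alpha-\Xi^2/2)$ makes the bound equal to $\Phi(\Xi-z_\alpha)$.
\end{proof}

Every draw from the null prior satisfies $\mathrm H_0$. Because $\E\norm{\bm w}^2\lesssim\sqrt r$, it has $\norm{\bv-\bv^0}\le\sqrt{r/n}$ with high probability. To apply Lemma \ref{lem:mix} to $k$-valid tests, it remains only to check that the draw has, with high probability, at most $k$ nonzero coordinates outside $\M\cup\Ss$. The alternative prior is supported on $\Nc_1(\kappa)$ whenever $\sum_j\tau_j^2=\kappa\sqrt r$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $\epsilon\in(0,\kappa]$ such that $2\epsilon\omega\sqrt r\le k$ for large $n$. Take $\tau_j^2=\kappa/\sqrt r$, $a_j=1$ and $\pi_j=\epsilon\rho_j^2/\sqrt r$. By Chebyshev's inequality, at most $2\epsilon\sqrt r\le k/\omega$ of the $\theta_j$ are nonzero with high probability. Lemma \ref{lem:mix} therefore applies, with
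\[
\Xi^2=\frac{\kappa^2}2-\{\epsilon\kappa-\epsilon^2(\cosh1-1)\}\frac1r\sum_j\rho_j^4 .
\]
Since $\cosh1-1<1$, we have $\limsup\Xi^2<\kappa^2/2$. The minimum power is at most the average power, and the result follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Sufficiency is Theorem \ref{thm:wald}. If $k$ is not $o(\sqrt r)$, pass to a subsequence on which $k/\sqrt r$ is bounded away from zero. Apply Theorem \ref{thm:lower} to the paired design with $\rho=1/2$ and $\bv^0=\bm0$. There $\J=b''(0)\E\x\x'$, the vector $\bm u_j$ is proportional to the $j$th row of $\Cm$, and $\bm v_j$ is proportional to the $(m+j)$th coordinate vector. Thus $\rho_j=1/2$ and $\omega=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:envelope}]
Let $u=1$ if $k\ge\bar\omega$, and $u=\min\{1,k/(2\omega r)\}$ otherwise. Take
\[
\tau_j^2=\frac{\kappa\Ef_\infty^2}{\sqrt r\,(1-\rho_j^4)},\qquad\pi_j=u\rho_j^2,\qquad a_j^2=\tau_j^2/u .
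\]
Then $\sum_j\tau_j^2=\kappa\sqrt r$, $\max_j\tau_j^2\lesssim r^{-1/2}$, and in both cases $\max_ja_j\to0$. If $k\ge\bar\omega$, the sparsity requirement holds surely. Otherwise $\sum_j\pi_j\le k/(2\omega)$ and $k/\omega\to\infty$, so it holds with high probability by Chebyshev's inequality. Finally,
\[
\Xi^2=\tfrac12\sum_j\tau_j^4(1-\rho_j^4)+o(1)=\kappa^2\Ef_\infty^2/2+o(1),
\]
and Lemma \ref{lem:mix} gives the result.
\end{proof}

\subsection{Proof of the critical power envelope}

\begin{proof}[Proof of Theorem \ref{thm:critical}]
Here $k=s=\lfloor c\sqrt r\rfloor$, so the value of $\lambda$ is immaterial and (A3) may be assumed. Define $a>0$ by $c\sinh a^2=\kappa\rho^2$, and put
\[
\Xi_c^2=\kappa^2/2-c\kappa\rho^2a^2+c^2(\cosh a^2-1)=\kappa^2\Ef_c^2/2>0 .
\]

\noindent\textbf{Part 1.} For the upper bound on power, use Lemma \ref{lem:mix} with $\bv^0=\bm0$, $\tau_j^2=\kappa/\sqrt r$, $a_j=a$ and $\pi_j=c'/\sqrt r$, where $c'<c$. The alternative prior is uniform on $\mathcal V$. The null prior has at most $c\sqrt r$ nonzero coordinates with high probability. Letting $c'\uparrow c$ gives the bound $\Phi(\Xi_c-z_\alpha)=\Pi(\Ef_c\kappa\sqrt r)$.

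\noindent\textbf{Part 2.} To attain the bound, let $\B=\{1,\dots,2r\}$ and $\bm\Sigma=\E\x\x'$. Let $\mathbf X,\bm y$ be the data in $\I_2$, and put $\hat{\bm\Sigma}=\mathbf X'\mathbf X/n_2$ and $\De=\bv^*-\tilde\bv$. Define
\begin{align*}
\begin{pmatrix}\bm Y\\\bm Z\end{pmatrix}&=\sqrt{n_2}\,\bm\Sigma_{\B,\B}\tilde\bv_\B+n_2^{-1/2}\mathbf X_\B'(\bm y-\mathbf X\tilde\bv)\\
&=\sqrt{n_2}\,\bm\Sigma_{\B,\B}\bv_\B^*+n_2^{-1/2}\mathbf X_\B'\bm\varepsilon+\sqrt{n_2}\,\{(\hat{\bm\Sigma}-\bm\Sigma)\De\}_\B,
\end{align*}
where we used $\bm\Sigma_{\B,\B^c}=\bm0$. Given the pilot, the last term has expected squared norm $\lesssim r\norm\De^2$, which is $o_p(1)$ by Lemma \ref{lem:design}. The squared Frobenius norm of $(\hat{\bm\Sigma}-\bm\Sigma)_{\B,\B}$ is $O_p(r^2/n)$. Given $\mathbf X$ and $\tilde\bv$, the vector $(\bm Y,\bm Z)$ is normal, so its Kullback--Leibler divergence from $N(\sqrt{n_2}\bm\Sigma_{\B,\B}\bv_\B^*,\bm\Sigma_{\B,\B})$ is $o_p(1)$.

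Up to $o(1)$ in total variation, we may therefore take the pairs $(Y_j,Z_j)$ to be independent and normal, with unit variances, correlation $\rho$, and means $(\delta_j+\rho\theta_j,\rho\delta_j+\theta_j)$. Here $\delta_j=\sqrt{n_2}\beta_j^*$ and $\theta_j=\sqrt{n_2}\beta_{r+j}^*$. Put
\[
f(y,z)=\tfrac\kappa2(y^2-1)-c\,g_a(z),\qquad F(\theta)=\tfrac\kappa2\rho^2\theta^2-c\{\cosh(a\theta)-1\}.
\]
The test rejects when
\[
r^{-1/2}\sum_jf(Y_j,Z_j)>cF(a)+\Xi_cz_\alpha .
\]

\noindent\textbf{Part 3.} When $\delta_j=\theta_j=0$, the variable $f(Y_j,Z_j)$ has mean zero and variance $\Xi_c^2$. Under $\mathrm H_0$ its mean is $F(\theta_j)$. The function $F$ is even, and $F'(\theta)=c\{\theta\sinh a^2-a\sinh(a\theta)\}$ is positive on $(0,a)$ and negative on $(a,\infty)$. Hence $\max F=F(a)>0$.

Under $\mathrm H_0$ we can write $Y_j=\rho Z_j+\sqrt{1-\rho^2}N_j$ with $N_j$ standard normal, so that
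\[
f(Y_j,Z_j)\le\kappa N_j^2+\kappa Z_j^2-c\,g_a(Z_j).
\]
The function $\kappa z^2-cg_a(z)$ is bounded above and tends to $-\infty$ as $|z|\to\infty$. The positive part $f_+$ of $f(Y_j,Z_j)$ thus has uniformly bounded second moment. By dominated convergence, there is a constant $\bar\theta$ such that $\E f_+\le F(a)$ whenever $|\theta_j|>\bar\theta$. For those indices replace $f$ by $f_+$, which can only increase the statistic.

The at most $c\sqrt r$ terms with $\theta_j\ne0$ now have means at most $F(a)$ and bounded variances. They contribute at most $cF(a)+o_p(1)$ to the statistic. The contribution of the other terms converges to $N(0,\Xi_c^2)$. The size is therefore at most $\alpha+o(1)$, uniformly.

On $\mathcal V$ we have $\theta_j=0$ and $\delta_j^2=(n_2/n)\kappa/\sqrt r$. The statistic has mean
\[
\sqrt r\,\big[\tfrac\kappa2\delta_1^2-c\{\cosh(a\rho\delta_1)-1\}\big]\to\frac{\kappa^2-c\kappa\rho^2a^2}2=cF(a)+\Xi_c^2,
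\]
and its variance tends to $\Xi_c^2$. By Lyapunov's theorem, the power tends to $\Phi(\Xi_c-z_\alpha)$.
\end{proof}

\section{Discussion of Technical Conditions}\label{sec:conditions}
The inequality $|b'''|\le b''$ holds in linear, logistic and Poisson regression. If $b''\le K$ on $\mathbb R$, as in the first two models, then
\[
\log\E(e^{u\varepsilon}\mid\x)=\frac{b(\x'\bv+u\phi)-b(\x'\bv)-u\phi\,b'(\x'\bv)}\phi\le\frac{K\phi u^2}2
\]
for every true coefficient vector $\bv$. The moment condition in (A2) then holds with a larger constant. In Poisson regression, (A2) holds when $\x'\bv^*$ is bounded above by a constant.

It remains to verify the claims about $\Nc_0(k)$ and $\Nc_1(\kappa)$ made in Section \ref{sec:lower}. Under (A4) the function $b'''$ is bounded, so (A1) gives $\norm{\J(\bv)-\J(\bv^0)}\lesssim\norm{\bv-\bv^0}$. For large $n$, both sets lie within distance $\sqrt{r/n}=o(1)$ of $\bv^0$. Their laws thus satisfy (A1) and (A2) with a larger constant, and their coefficients on $\Ss$ are at least $\lambda$ in absolute value. On $\Nc_1(\kappa)$ the nuisance support is exactly $\Ss$ and $\J(\bv)=(1+o(1))\J(\bv^0)$. Hence $\nu=(1+o(1))\kappa\sqrt r$ there, and $\Ef_\infty$ differs by $o(1)$ from its value at $\bv^0$.

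\end{document}
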